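\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\medskip\par}
\allowdisplaybreaks

\newcommand{\Ht}{\mathbf H_t}\newcommand{\Hc}{\mathbf H_c}
\newcommand{\Gt}{\mathbf G_t}\newcommand{\Gc}{\mathbf G_c}
\newcommand{\X}{\mathbf X}\newcommand{\Xt}{\mathbf X_t}\newcommand{\Xc}{\mathbf X_c}
\newcommand{\Yr}{\mathbf Y_r}\newcommand{\Ye}{\mathbf Y_e}
\newcommand{\M}{\mathbf M}\newcommand{\bI}{\mathbf I}
\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}\newcommand{\be}{\mathbf e}\newcommand{\bu}{\mathbf u}
\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
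\newcommand{\cF}{\mathcal F}\newcommand{\Nul}{\mathcal N}\newcommand{\Ran}{\mathcal R}
\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathrm E}\newcommand{\sH}{\mathsf H}
\newcommand{\ob}[1]{\langle #1\rangle}

\title{Secure Degrees of Freedom for the MIMO Wire-tap Channel with a Cooperative Jammer under Distributed Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nafea and Yener found the secure degrees of freedom (s.d.o.f.) of the MIMO wire-tap channel with a multi-antenna cooperative jammer when every terminal knows all four channel matrices. This paper studies how far that assumption can be weakened. The transmitter and the jammer each know their own two outgoing links, and each may know any subset of the other's, which gives sixteen patterns. The complex channel gains have a joint density. They are either i.i.d. over time, or static, in which case the density is positive and the outage probability must vanish. When the transmitter and the receiver have equally many antennas, the exact s.d.o.f. is found for all sixteen patterns and any numbers of jammer and eavesdropper antennas. The same formula is proved for unequal numbers, outside two explicit families of exceptions. For example, if no cross link is known and the other three terminals have $N$ antennas each, then $N_c\le 2N$ jammer antennas give exactly $N_c/2$ s.d.o.f., as little as half of the value under global knowledge. The converse holds for arbitrary codes and tests the transmitter and the jammer against two different eavesdroppers. Finally, in a static channel from the first exceptional family, the s.d.o.f. is shown to lie between $5/4$ and $13/9$. The formula therefore fails there, and the s.d.o.f. is not a multiple of $1/2$.
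\end{abstract}

\section{Introduction}
The theory of secure communication over noisy channels began with Wyner \cite{wyner}, and was carried to general memoryless channels in \cite{ck} and to Gaussian channels in \cite{lh}. A second terminal can help by sending noise, which is called cooperative jamming \cite{tekin}. Reference \cite{heyener} showed that a jammer can make the secrecy rate grow with the logarithm of the power. Reference \cite{xie} found the prelog, or secure degrees of freedom (s.d.o.f.), to be $\frac12$ for single-antenna terminals. Nafea and Yener \cite{ny} then determined the s.d.o.f. for any numbers $N_t,N_r,N_e,N_c$ of antennas at the transmitter, receiver, eavesdropper and jammer. Reference \cite{li} studied the same channel with circularly symmetric Gaussian inputs.

These results assume that the transmitter and the jammer both know all four channel matrices. One line of work removes their knowledge of the eavesdropper. Reference \cite{blind} showed that this costs nothing with single antennas, and \cite{amir} gave a formula for a multi-antenna multiple access model by counting signal dimensions. The work closest to ours is that of Mukherjee and Ulukus \cite{mu}, on real fading channels with $N_t=N_r=N_c=N$. They proved that the s.d.o.f. is $N-N_e/2$ for $N_e\le N$. For $N<N_e<2N$ they proved this value for linear codes, and the larger bound $\min\{N/2,\,2N(2N-N_e)/(4N-N_e)\}$ for general codes.

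In all of these models the two terminals have the \emph{same} knowledge. A terminal that learns channels by reciprocity, however, learns only its own links, and the model of \cite{ny} has no connection between the transmitter and the jammer. Which terminal needs to know which link has been studied for interference alignment without secrecy \cite{kerret}. We are not aware of an answer for the channel of \cite{ny}.

In this paper, each terminal knows its own links and any given subset of the other's. We find the s.d.o.f. for all sixteen patterns, with two families of exceptions that are empty when $N_t=N_r$. One pattern recovers the formula of \cite{ny}. Another shows that the linear value of \cite{mu} is optimal over all codes for the complex helper channel, even if only a single matrix is hidden from a single terminal.

The converse starts from versions of the secrecy penalty and helper bounds of \cite{xie,ny}. As in compound channel arguments \cite{wsk}, a code that works without knowing a matrix must work for other values of that matrix. The new step is to change the eavesdropper \emph{separately} for the two terminals. We couple the two fictitious eavesdroppers so that the subspace in which the transmitter must hide its message overlaps, at the receiver, the subspace in which the jammer must place its noise. For fading channels we also use the aligned images method of \cite{dj}.

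The achievable schemes align either the message with the jamming at the eavesdropper, as in \cite{ny}, or two noise signals at the receiver, as in \cite{blind,amir,mu}. Half-integer values come from real Gaussian streams, following \cite[Sec.~VIII]{heyener} and \cite{cjw}, so the structured signaling of \cite{ny} is not needed. We also give a code of a different kind, in which the jammer uses the conjugate of its own eavesdropper channel as a waveform in time. It beats our formula in one of the excepted cases.

Section II gives the model and Section III the results. Sections IV and V prove the formula. Section VI treats the exceptional example, and Sections VII and VIII discuss and conclude.

\section{Channel Model and Definitions}
We write $\Nul(\M)$, $\Ran(\M)$ and $\M^\dagger$ for the null space, range and pseudo-inverse of $\M$, and $\M^{-1}\cT$ for the preimage of a subspace $\cT$. A bar denotes entrywise conjugation, and $[x]^+=\max\{x,0\}$. A random subspace is \emph{uniform} in $\cT$ if it has fixed dimension and its law is invariant under the unitary maps of $\cT$.

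The outputs at time $i$ are
\begin{align}
\Yr(i)&=\Ht(i)\Xt(i)+\Hc(i)\Xc(i)+\mathbf Z_r(i),\\
\Ye(i)&=\Gt(i)\Xt(i)+\Gc(i)\Xc(i)+\mathbf Z_e(i),
\end{align}
where $\Xt\in\C^{N_t}$, $\Xc\in\C^{N_c}$, $\Yr\in\C^{N_r}$, $\Ye\in\C^{N_e}$, all antenna numbers are positive, and the noises are i.i.d. standard complex Gaussian. The channel $\Omega=(\Ht,\Hc,\Gt,\Gc)$ has a joint density and finite second moments. The receiver and the eavesdropper know it.

The transmitter's \emph{view} $\Omega_t$ contains $\Ht,\Gt$, and the jammer's view $\Omega_c$ contains $\Hc,\Gc$. Four bits describe the rest:
\begin{center}
\begin{tabular}{ll}
$\tau_H=1$ if $\Omega_t$ contains $\Hc$, & $\tau_G=1$ if $\Omega_t$ contains $\Gc$,\\
$\kappa_H=1$ if $\Omega_c$ contains $\Ht$, & $\kappa_G=1$ if $\Omega_c$ contains $\Gt$.
\end{tabular}
\end{center}
Knowledge is \emph{local} if all four bits are $0$, and \emph{global} if all are $1$.

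The message $W$ is uniform with entropy $nR$. The transmitter generates $\Xt^n$ from $W$, its views over the whole block, and private randomness. The jammer generates $\Xc^n$ from its own views over the whole block and independent private randomness. Each input has expected power at most $P$, averaged over the block. We consider two time models.

\emph{Fading.} The $\Omega(i)$ are i.i.d., and power is also averaged over the channel. Let $C_s(P)$ be the supremum of the rates at which the error probability and $\frac1nI(W;\Ye^n|\Omega^n)$ can be made to vanish. Then $D_s=\limsup_{P\to\infty}C_s(P)/\log P$.

\emph{Static.} As in \cite{ny}, $\Omega$ is drawn once. We assume that its density is positive almost everywhere, as for Rayleigh or Rician gains. The power constraints hold for each view. Let $C_s(P,\epsilon)$ be the supremum of the rates at which the error probability and $\frac1nI(W;\Ye^n)$ can be made to vanish for every channel in a set of probability at least $1-\epsilon$. Then
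\begin{equation}
D_s=\lim_{\epsilon\to0}\limsup_{P\to\infty}\frac{C_s(P,\epsilon)}{\log P}.
\end{equation}

\section{Main Result}
We begin with local knowledge and $N_t=N_r$.

\begin{theorem}\label{t1}
Let $N_t=N_r=N$. With local knowledge, in either time model,
\begin{equation}
D_s=\begin{cases}
N-N_e+\frac12\min\{N_c,N_e\}, & \text{if }\max\{N_c,N_e\}\le N,\\
\min\left\{N,\frac12[N+N_c-N_e]^+\right\}, & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{Proof}
This is Theorem \ref{t2} below, with $m=[N-\max\{N_c,N_e\}]^+$.
\end{Proof}

For the general statement, put
\begin{align*}
L&=N_t+N_c-N_e, & k_t&=[N_t-N_e]^+, & \alpha&=[N_e-N_c]^+, & \alpha'&=(1-\tau_G)\alpha,\\
\rho&=N_r-N_c, & k_c&=[N_c-N_e]^+, & \beta&=[N_e-N_t]^+, & \beta'&=(1-\kappa_G)\beta,
\end{align*}
and
\begin{equation}\label{m}
m=\max\big\{0,\ \tau_H\rho,\ \rho+\beta-\alpha'-\beta',\ \kappa_H\kappa_G\min\{\rho,k_t\}\big\}.
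\end{equation}

\begin{theorem}\label{t2}
In either time model, $D_s=0$ if $L\le0$. If $L>0$, then
\begin{equation}\label{main}
D_s\ \ge\ \min\left\{N_t,\ N_r,\ L,\ \frac{L+m}{2}\right\},
\end{equation}
and equality holds except possibly in the following two cases.
\begin{itemize}
\item[(E1)] $\tau_H=\tau_G=\kappa_H\kappa_G=0$, $\;N_c<\min\{N_r,N_e\}$ and $N_t>\max\{N_r,N_e\}$.
\item[(E2)] The channel is static, $\kappa_H=1$, $\kappa_G=0$ and $N_t<\min\{N_r,N_e\}$.
\end{itemize}
In particular, equality holds for all sixteen patterns when $N_t=N_r$.
\end{theorem}
\begin{Proof}
See Sections IV and V.
\end{Proof}

\begin{theorem}\label{t3}
For the static channel with $(N_t,N_r,N_e,N_c)=(3,2,2,1)$ and local knowledge,
\begin{equation}
\frac54\le D_s\le\frac{13}{9}.
\end{equation}
\end{theorem}
\begin{Proof}
See Section VI.
\end{Proof}

{\bf Remark 1} With global knowledge, $L+m=\max\{L,N_r+k_t\}$, and (\ref{main}) is the formula of \cite[Theorem 2]{ny}. For $N_t=N_r=N_e=N$ and $N_c\le N$, that formula gives $\min\{N_c,N/2\}$, whereas local knowledge gives $N_c/2$.

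{\bf Remark 2} Let $N_t=N_r=N_c=N<N_e<2N$. Global knowledge gives $\min\{N/2,2N-N_e\}$. If $\tau_G=0$ or $\kappa_G=0$, then $D_s=N-N_e/2$. The scheme of Section V-B attains this with no knowledge of the eavesdropper. Thus hiding one eavesdropper link from one terminal costs as much as hiding both links from both terminals.

{\bf Remark 3} The channel of Theorem \ref{t3} belongs to (E1). For it, the right side of (\ref{main}) is $1$, and global knowledge gives $3/2$. So (E1) cannot be dropped in the static model. We do not determine $D_s$ in general in (E1) or (E2).

\section{Converse}
We first derive bounds in terms of a subspace at each terminal. We then show which subspaces may be substituted in these bounds, and finally choose them.

Let $\Theta(i)$ consist of $\Omega(i)$ and auxiliary randomness that the terminals do not see. It is drawn once in the static model and i.i.d. in the fading model. Information quantities are evaluated for a fixed $\Theta^n$, and $\E$ averages over $\Theta^n$. We omit the superscript $n$ on signals. We write $f\lesssim g$ if $\E[f-g]^+\le n\,o(\log P)$, uniformly in $n$ and the code.

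Let $\X=(\Xt,\Xc)$. We denote by $\ob{\M\X}$ the sequence $\M(i)\X(i)+\mathbf Z(i)$, with fresh standard Gaussian noise. Likewise, $\ob{\Xt/\cS}$ is the noisy observation of $\Xt(i)$ in orthonormal coordinates of $\cS(i)^\perp$. The following standard estimate is proved in Appendix A.

\begin{lemma}\label{rank}
Let $\M_1(i),\M_2(i)$ be fixed functions of $\Theta(i)$ with finite second moments, and let $r(i)=\dim\M_2(i)\Nul(\M_1(i))$. If $(A,\X)$ is independent of the two noises, then
\[
I(\X;\ob{\M_2\X}\,|\,\ob{\M_1\X},A)\lesssim\sum_i r(i)\log P .
\]
\end{lemma}

Put $\delta_r=H(W|\Yr)$ and $\delta_e=I(W;\Ye)$. Both are at most $nR$. We may assume $D_s>0$. By Fano's inequality, in either model there is a sequence of codes with
\begin{equation}\label{seq}
P\to\infty,\qquad \frac{R}{\log P}\to D_s,\qquad \frac{\E(\delta_r+\delta_e)}{nR}\to0 .
\end{equation}
The quantity $nR-\delta_r$ is at most $I(\X;\Yr)$. It is also at most $I(\X;\Yr|\ob{\Xc})$, since $W$ is independent of $\ob{\Xc}$. Moreover,
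\begin{equation}\label{basic}
nR-\delta_r-\delta_e\le I(W;\Yr|\Ye)\le I(\X;\Yr|\Ye).
\end{equation}
Lemma \ref{rank} now gives $D_s\le\min\{N_r,N_t,[L]^+\}$. It remains to show $2D_s\le L+m$ for $L>0$.

\subsection{Bounds in Terms of Two Subspaces}
Almost surely (a.s.), $\Ran(\Gt)\cap\Ran(\Gc)$ has dimension $w=L-k_t-k_c=N_e-\alpha-\beta$. Define
\begin{equation}
\cS=\Gt^{-1}\Ran(\Gc),\qquad \cB=\Gc^{-1}\Ran(\Gt).
\end{equation}
Their dimensions are $s=k_t+w=N_t-\alpha$ and $b=k_c+w=N_c-\beta$, and $L=b+k_t$. The null space of $[\Gt\ \Gc]$ lies in $\cS\times\cB$. So the eavesdropper sees each input separately modulo its subspace.

Let $\cS'\supseteq\Nul(\Gt)$ and $\cB'\supseteq\Nul(\Gc)$ be any subspaces of dimensions $s$ and $b$ that are functions of $\Theta(i)$. Put
\begin{equation}
\ell(\cS')=I(W;\ob{\Xt/\cS'}),\qquad
\sigma(\cB')=I(\Xc;\ob{\Xc})-I(\Xc;\ob{\Xc/\cB'}).
\end{equation}
The \emph{defect} of the pair is
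\begin{equation}
\dim(\Ht\cS'+\Hc\cB')-\dim\Hc\cB'=\dim\Ht\cS'-\dim(\Ht\cS'\cap\Hc\cB').
\end{equation}

\begin{lemma}\label{three}
If the defect of $(\cS',\cB')$ is at most $\mu$ a.s., then
\begin{align}
\ell(\cS)&\lesssim\delta_e,\label{a}\\
nR&\lesssim\sigma(\cB)+nk_t\log P+\delta_r+\delta_e,\label{b}\\
nR+\sigma(\cB')&\lesssim n(b+\mu)\log P+\ell(\cS')+\delta_r.\label{c}
\end{align}
\end{lemma}
\begin{Proof}
We have $\ell(\cS)\le\delta_e+I(\X;\ob{\Xt/\cS}|\Ye)$, and Lemma \ref{rank} applies with $r=0$. This is (\ref{a}).

Split $\ob{\Xc}$ into its coordinates $K$ in $\cB$ and $J_c=\ob{\Xc/\cB}$, so that $\sigma(\cB)=I(\Xc;K|J_c)\ge 0$. The right side of (\ref{basic}) is at most
\[
I(\X;J_c|\Ye)+I(\X;K|J_c,\Ye)+I(\X;\Yr|K,J_c,\Ye).
\]
Lemma \ref{rank} applies to the first term with $r=0$ and to the last with $r\le k_t$. The middle term is at most $\sigma(\cB)$, because conditioning reduces differential entropy. This is (\ref{b}).

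Now split $\ob{\Xc}$ along $\cB'$ instead, and let $J=(\ob{\Xt/\cS'},J_c)$. The jammer's signal is independent of $(W,\Xt)$, so $I(W;J)=\ell(\cS')$ and
\begin{align*}
nR-\delta_r-\ell(\cS')&\le I(\Xt;\Yr|J)=I(\X;\Yr|J)-I(\Xc;\Yr|J,\Xt),\\
\sigma(\cB')=I(\Xc;K|J,\Xt)&\le I(\Xc;\Yr|J,\Xt)+I(\Xc;K|J,\Xt,\Yr).
\end{align*}
Add these. Lemma \ref{rank} bounds $I(\X;\Yr|J)$ with $r=\dim(\Ht\cS'+\Hc\cB')$. Given $\Xt$, the output $\Yr$ is equivalent to $\ob{\Hc\Xc}$. So the lemma bounds the last term with $r=\dim(\cB'\cap\Nul(\Hc))=b-\dim\Hc\cB'$. The two values of $r$ sum to at most $b+\mu$.
\end{Proof}

\subsection{Exchanging the Eavesdropper}
Inequalities (\ref{a}) and (\ref{b}) concern the true subspaces, while (\ref{c}) holds for any pair. A terminal that does not know its true subspace cannot distinguish it from a suitably random substitute.

\begin{definition}
The subspace $\cS'$ is \emph{generic} if its law given $\Omega_t$ is absolutely continuous with respect to the uniform law on the $s$-dimensional subspaces containing $\Nul(\Gt)$. Generic $\cB'$ is defined in the same way, using $\Omega_c$, $b$ and $\Nul(\Gc)$. A pair $(\cS',\cB')$ is \emph{admissible} if both of the following hold:
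\begin{itemize}
\item $\cS'=\cS$; or $\tau_G=0$ and $\cS'$ is generic.
\item $\cB'=\cB$; or $\kappa_G=0$ and $\cB'$ is generic; or $\kappa_G=0$ and the channel is fading.
\end{itemize}
\end{definition}

No condition is placed on how $\cS'$ and $\cB'$ depend on each other. For fading channels we need the following form of the aligned images bound of \cite{dj}, proved in Appendix B.

\begin{lemma}\label{ais}
In the fading model, let $\cS_1,\cS_2$ be $s$-dimensional subspaces containing $\Nul(\Gt)$, with $\cS_2$ generic. For $A=W$ and for constant $A$,
\[
\E\,I(\Xt;\ob{\Xt/\cS_1}|A)\le\E\,I(\Xt;\ob{\Xt/\cS_2}|A)+n\,o(\log P).
\]
The corresponding statement holds for the jammer.
\end{lemma}

\begin{lemma}\label{exch}
If an admissible pair has defect at most $\mu$ a.s., then $2D_s\le L+\mu$.
\end{lemma}
\begin{Proof}
Suppose $\tau_G=0$. For i.i.d. standard Gaussian gains, $\Ran(\Gc)\cap\Ran(\Gt)$ is uniform in $\Ran(\Gt)$ given $\Omega_t$. Taking preimages under $\Gt$ is a diffeomorphism of the corresponding Grassmannians. So the law of $\cS$ given $\Omega_t$ has the same null sets as the uniform law. This remains true for every positive channel density, and $\cS$ remains generic for every channel density. The same holds for $\cB$ if $\kappa_G=0$.

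We claim that, along (\ref{seq}),
\begin{equation}\label{claim}
\E\,\ell(\cS')=o(n\log P),\qquad \E\,\sigma(\cB')\ge nR-nk_t\log P-o(n\log P).
\end{equation}
For the true subspaces, this is (\ref{a}) and (\ref{b}).

Consider substitutes in the fading model. We have $\ell(\cS')=I(\Xt;\ob{\Xt/\cS'})-I(\Xt;\ob{\Xt/\cS'}|W)$, and both $\cS$ and $\cS'$ are generic. Applying Lemma \ref{ais} once in each direction gives $\E\ell(\cS')\le\E\ell(\cS)+n\,o(\log P)$. Since $\cB$ is generic, one application gives $\E\sigma(\cB')\ge\E\sigma(\cB)-n\,o(\log P)$ for any $\cB'$.

In the static model, $\ell(\cdot)/(nR)$ is a function of $\Omega_t$ and a subspace, with values in $[0,1]$. By (\ref{a}) it tends to zero in probability under the law of $(\Omega_t,\cS)$. The law of $(\Omega_t,\cS')$ is absolutely continuous with respect to that law, and neither depends on the code. So the function also tends to zero under the second law, in probability and hence in mean. The same argument applies to $[nR-nk_t\log P-\sigma(\cdot)]^+/(nR)$, using (\ref{b}).

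This proves (\ref{claim}). Substituting it in (\ref{c}) gives $2D_s-k_t\le b+\mu$.
\end{Proof}

\subsection{Obtaining the Upper Bound}
We now construct an admissible pair with defect at most $m$, outside (E1) and (E2). It suffices to do so for i.i.d. standard Gaussian gains. The same randomized rule then works for any channel density, since almost sure statements and genericity are preserved.

We use two facts that follow from unitary invariance. A uniform subspace meets a fixed subspace $\cT$ in a uniform subspace of $\cT$. Also, using auxiliary randomness, a uniform $j$-dimensional subspace of $\cT$ can be written as the span of $j$ i.i.d. standard Gaussian vectors of $\cT$.

\begin{lemma}\label{complete}
Let $\cT\subseteq\Ran(\Ht)$ be determined by $\Omega_t$ and have codimension at most $c$ in $\Ran(\Ht)$. Let $\mathbf y_1,\dots,\mathbf y_j$ have a joint density on $\cT^j$ given $\Omega_t$, where $j+c\le w$. Then there is a generic $\cS'$ such that $\Ht\cS'$ contains these vectors. The corresponding statement holds for the jammer.
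\end{lemma}
\begin{Proof}
Condition on $\Omega_t$. Let $\mathbf v_l$ be $\Ht^\dagger\mathbf y_l$ plus an independent standard Gaussian vector of $\Nul(\Ht)$. These vectors have a joint density on $\cT'=\Ht^{-1}\cT$, which has codimension at most $c$.

A uniform $w$-dimensional subspace $\cS_0$ of $\C^{N_t}$ meets $\cT'$ in dimension at least $j$. It can therefore be generated together with $j$ i.i.d. standard Gaussian vectors of $\cT'$ that it contains. Draw $\cS_0$ from its conditional law given that these vectors equal $\mathbf v_1,\dots,\mathbf v_j$. The resulting law of $\cS_0$ is absolutely continuous with respect to the uniform law. Take $\cS'=\cS_0+\Nul(\Gt)$.
\end{Proof}

By unitary invariance, $\cS$ is uniform given all the matrices except $\Gt$, and $\Ht\cS$ is uniform in $\C^{N_r}$ given all except $\Ht$. The corresponding statements hold for $\cB$ and $\Hc\cB$. Since $\dim\Hc\cB=\min\{b,N_r\}$,
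\begin{equation}\label{triv}
\text{every pair with $\cB'=\cB$ has defect at most }[N_r-b]^+=[\rho+\beta]^+ .
\end{equation}
Let $\rho_t=[N_r-N_t]^+$ and $\rho_c=[\rho]^+$ be the codimensions of $\Ran(\Ht)$ and $\Ran(\Hc)$.

\medskip\noindent{\bf Case 1: $\alpha'=\beta'=0$.}
Take the true pair. Its defect is at most $m$ by (\ref{triv}).

\medskip\noindent{\bf Case 2: $\beta'>0$, and either $\alpha'=0$ or $\tau_H=1$.}
Here $m\ge\rho_c$, $k_t=0$ and $s=w$. Take $\cS'=\cS$ and let $\cI=\Ht\cS\cap\Ran(\Hc)$, so that $\dim\cI\le w$. Any $\cB'$ with $\Hc\cB'\supseteq\cI$ gives defect at most $\rho_c$. Such a $\cB'$ exists because $b=k_c+w$, and this settles the fading model.

In the static model $\cB'$ must be generic. If $\kappa_H=0$, then $\cI$ is uniform in $\Ran(\Hc)$ given $\Omega_c$, and Lemma \ref{complete} applies with $c=0$. If $\kappa_H=1$, then $N_t\ge N_r$, since $N_t<N_e$ and (E2) is excluded. Given $\Omega_c$, the space $\cS\cap\Ht^{-1}\Ran(\Hc)$ is spanned by at most $w$ i.i.d. Gaussian vectors of $\Ht^{-1}\Ran(\Hc)$. Their images span $\cI$, and they have a joint density on $\Ran(\Hc)$ because $\Ht$ is onto. So Lemma \ref{complete} applies again.

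\medskip\noindent{\bf Case 3: $\beta'=0$, $\alpha'>0$ and $\tau_H=1$.}
Take $\cB'=\cB$. If $\beta=0$ or $b\ge N_r$, the true pair suffices by (\ref{triv}). Otherwise $s=b=w=L<N_r$ and $\rho+\beta-\alpha=N_r-N_t$. Hence $m\ge\mu:=\max\{\rho_t,\rho_c\}$. If $L\le\mu$, the true pair again suffices, as its defect is at most $s$.

So let $j=L-\mu>0$. The space $\cT=\Ran(\Ht)\cap\Ran(\Hc)$ is determined by $\Omega_t$ and has codimension at most $\mu$ in each range. Given $\Omega_t$, the space $\cB\cap\Hc^{-1}\cT$ is uniform in $\Hc^{-1}\cT$ and has dimension at least $j$. It thus contains $j$ i.i.d. Gaussian vectors of $\Hc^{-1}\cT$. Their images have a joint density on $\cT$, and they are linearly independent because $\Hc$ is injective on $\cB$. Lemma \ref{complete} with $c=\mu$ places these images in $\Ht\cS'$. The defect is at most $s-j=\mu$.

\medskip\noindent{\bf Case 4: $\beta'=0$, $\alpha'>0$ and $\tau_H=0$.}
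Take $\cB'=\cB$. Here $k_c=0$ and $b=w$. If $b\ge N_r$, the true pair has defect zero. Otherwise $\cI=\Hc\cB\cap\Ran(\Ht)$ is uniform in $\Ran(\Ht)$ given $\Omega_t$, and $b-\rho_t\le\dim\cI\le w$. Lemma \ref{complete} gives a generic $\cS'$ with $\Ht\cS'\supseteq\cI$. The defect is at most $s-\dim\cI$, so by (\ref{triv}) it is at most
\begin{equation}\label{four}
\min\{[\rho+\beta]^+,\ k_t+\rho_t\}.
\end{equation}
If $N_t\le N_r$, then $k_t+\rho_t=\rho+\beta-\alpha\le m$. If $N_r<N_t\le N_e$, then (\ref{four}) is zero. If $N_t>\max\{N_r,N_e\}$, then (\ref{four}) equals $\min\{\rho_c,k_t\}$. When this is positive, the antenna conditions of (E1) hold. Then $\kappa_H\kappa_G=1$, and (\ref{four}) is the last term of (\ref{m}).

\medskip\noindent{\bf Case 5: $\beta'>0$, $\alpha'>0$ and $\tau_H=0$.}
Here $s=b=w=L$ and $m\ge[\rho-\alpha]^+$. If $N_t\ge N_r$, the pair of Case 4 is still admissible, and (\ref{four}) is zero. Otherwise, either $\kappa_H=0$ or the channel is fading.

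Let $\cT=\Ran(\Ht)\cap\Ran(\Hc)$, so that $\dim\cT\ge N_t-\rho_c$. Let $\cI$ be a uniform subspace of $\cT$ of dimension $\min\{L,\dim\cT\}$. It is uniform in $\Ran(\Ht)$ given $(\Ht,\Gt)$, and uniform in $\Ran(\Hc)$ given $(\Hc,\Gc)$. Apply Lemma \ref{complete} at both terminals, with these local views. We obtain an admissible pair with $\cI\subseteq\Ht\cS'\cap\Hc\cB'$. Its defect is at most
\[
L-\dim\cI\le[L-N_t+\rho_c]^+=[\rho-\alpha]^+ .
\]

The five cases are exhaustive, so Lemma \ref{exch} completes the converse.

\section{Achievability}
In this section subspaces are real-linear, and $\dim$ means half of the real dimension. From its current view, the transmitter chooses a message space $\cU$ and a noise space $\cV_t$. The jammer likewise chooses a noise space $\cV_c$.

\begin{lemma}\label{code}
Suppose that $\dim\cU=d$ and that, a.s.,
\begin{align}
&\Gt\cU\subseteq\Gt\cV_t+\Gc\cV_c,\label{sec}\\
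&\Ht\bu\notin\Ht\cV_t+\Hc\cV_c\quad\text{for all nonzero }\bu\in\cU.\label{rel}
\end{align}
Then $D_s\ge d$. In the static model, the same conditions on a block of $T$ channel uses give $D_s\ge d/T$.
\end{lemma}
\begin{Proof}
Send independent real Gaussian symbols of variance $cP$ along orthonormal bases of the three spaces, where the constant $c$ meets the power constraints. Let $\mathbf U\in\mathbb R^{2d}$ collect the message symbols and $\mathbf V$ the noise symbols.

By (\ref{rel}), zero forcing gives the receiver $\mathbf U$ plus Gaussian noise of covariance at most $K\bI$. By (\ref{sec}), the eavesdropper sees a noisy function of $\boldsymbol\Gamma\mathbf U+\mathbf V$ for some real matrix $\boldsymbol\Gamma$. If $\|\boldsymbol\Gamma\|^2\le K$, this is a degraded version of $\mathbf U$ plus white Gaussian noise of variance $cP/K$. The required $K$ is finite a.s. and does not depend on $P$.

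In the static model, fix a $K$ that works with probability $1-\epsilon$. A single Gaussian wire-tap code \cite{lh} then serves all those channels, at any rate below $d[\log(1+cP/K)-\log(1+K)]$ per block. In the fading model, include $\Omega$ in both outputs. The rate $\E I(\mathbf U;\Yr)-\E I(\mathbf U;\Ye)$ is achievable \cite{ck}, and it is at least $d\log P-o(\log P)$ by dominated convergence.
\end{Proof}

Call a subspace \emph{simple} if it is a complex subspace plus at most one real line. Equivalently, it is defined by complex linear equations and at most one real linear equation. Complex-linear images and preimages of simple subspaces are simple, and so are their sums and intersections with complex subspaces. If $\mathcal A\subseteq\C^N$ and $\cV$ are simple, then
\begin{equation}\label{gen}
\dim(\mathcal A+\M\cV)=\min\{N,\ \dim\mathcal A+\dim\cV\}\quad\text{for almost every }\M .
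\end{equation}
Indeed, $\M$ maps the complex-independent generators of $\cV$ to vectors in general position. The only further point arises when two real lines remain in a quotient of complex dimension one, and these lines are distinct for almost every $\M$.

Let $d$ be the right side of (\ref{main}). It is a multiple of $\frac12$. Put $j=d-k_t$.

\subsection{Case 1: $d\le k_t$}
Take a simple $\cU\subseteq\Nul(\Gt)$ of dimension $d$, and send no noise. Since $d\le N_r$, (\ref{gen}) gives (\ref{rel}).

\subsection{Case 2: $2d\le L+\tau_H\rho_c$}
Both terminals align their noise at the receiver, in a simple subspace $\cT\subseteq\C^{N_r}$ of dimension $N_r-d$. If $\tau_H=0$, it is fixed in advance. If $\tau_H=1$, it is chosen from $\Hc$ so that it contains, or is contained in, $\Ran(\Hc)$.

Put $\cV_t=\Ht^{-1}\cT$ and $\cV_c=\Hc^{-1}\cT$, and let $\cU$ be a complement of $\cV_t$. Then (\ref{rel}) holds. Since $d\le N_t$, (\ref{gen}) gives $\cT+\Ran(\Ht)=\C^{N_r}$, and so $\dim\cU=d$. Using also $d\le L$,
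\[
\dim\cV_t+\dim\cV_c\ge(N_t-d)+\big(N_c-[d-\tau_H\rho_c]^+\big)\ge N_e .
\]
Applying (\ref{gen}) to $\Gt$ and then to $\Gc$ shows that the noise fills $\C^{N_e}$. This gives (\ref{sec}).

\subsection{Case 3: $d>k_t$ and $2d\le L+\rho+\beta-\alpha'-\beta'$}
Both terminals align at the eavesdropper. We have $j\le w$, which follows from $d\le L$ if $k_c=0$ and from $d\le N_t$ otherwise. So we can fix a simple $\cF\subseteq\C^{N_e}$ of dimension $j+\alpha+\beta$. Put $\cF_0=\cF\cap\Ran(\Gt)\cap\Ran(\Gc)$ and
\[
\cF_t=\begin{cases}\cF_0,&\tau_G=1,\\ \cF\cap\Ran(\Gt),&\tau_G=0,\end{cases}
\qquad
\cF_c=\begin{cases}\cF_0,&\kappa_G=1,\\ \cF\cap\Ran(\Gc),&\kappa_G=0.\end{cases}
\]
The two ranges and their intersection are in general position, with codimensions $\beta$, $\alpha$ and $\alpha+\beta$. By (\ref{gen}), the spaces $\cF_0,\cF_t,\cF_c$ a.s. have dimensions $j$, $j+\alpha'$ and $j+\beta'$.

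Let $\cV_c=\Gc^\dagger\cF_c$. Let $\cV_t$ be the image under $\Gt^\dagger$ of a complex $\alpha'$-dimensional subspace of $\cF_t$, chosen from $\Gt$ alone. Let $\cU$ be a complement of $\cV_t$ in $\Gt^{-1}\cF_t$, so that $\dim\cU=d$.

Almost surely $\Gt\cV_t\cap\Ran(\Gc)=\{0\}$. Hence $\cF_t=\Gt\cV_t\oplus\cF_0$, which gives (\ref{sec}). The simple spaces $\Gt^{-1}\cF_t$ and $\cV_c$ do not depend on $\Ht,\Hc$. Their total dimension is $2d-k_t+\alpha'+\beta'$, which is at most $N_r$ because $L+\rho+\beta=N_r+k_t$. By (\ref{gen}), $[\Ht\ \Hc]$ is injective on their product. This gives (\ref{rel}).

\subsection{Case 4: The Remaining Configurations}
Here $d>k_t$, and the last term of (\ref{m}) exceeds the other three. Hence $\kappa_H=\kappa_G=1$, $\beta=0$, and $k_t,\rho,\alpha>0$. Also $k_t>\rho-\alpha$, that is, $N_t>N_r$. Put $e=[\rho-k_t]^+$. Then $0\le\alpha-e\le N_t-N_r$, and the inequality $2d\le L+m$ reads
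\begin{equation}\label{load}
d+e+j\le N_r .
\end{equation}

The transmitter hides as much of its noise as possible from the receiver. Since $k_t<N_r$, a.s. there is a complex complement of $\Nul(\Ht)$ that contains $\Nul(\Gt)$. Inside it, choose a simple $\cU\supseteq\Nul(\Gt)$ of dimension $d$, and a complex $e$-dimensional subspace meeting $\cU$ only in $0$. Form $\cV_t$ by adding to the latter a complex $(\alpha-e)$-dimensional subspace of $\Nul(\Ht)$. These choices depend only on $\Ht,\Gt$, so the jammer knows them.

The space $\Gt(\cU+\cV_t)$ has dimension $j+\alpha$, and $\Gt\cV_t$ is a.s. a complement of $\Ran(\Gc)$. So $\cF_0=\Gt(\cU+\cV_t)\cap\Ran(\Gc)$ has dimension $j$, and $\cV_c=\Gc^\dagger\cF_0$ satisfies (\ref{sec}). The simple space $\Ht\cU\oplus\Ht\cV_t$ has dimension $d+e$. Now (\ref{load}) and (\ref{gen}), applied to $\Hc$, give (\ref{rel}). This completes the proof of Theorem \ref{t2}.

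\section{An Exceptional Channel: Theorem \ref{t3}}
Let $(N_t,N_r,N_e,N_c)=(3,2,2,1)$, and write $\bh=\Hc$ and $\bg=\Gc$, which are vectors in $\C^2$. The row spaces of $\Ht$ and $\Gt$ a.s. meet in a line. So the transmitter can compute nonzero row vectors $\phi,\psi\in\C^{1\times2}$ with
\begin{equation}\label{common}
\phi\Gt=\psi\Ht .
\end{equation}
Put $A=\phi\Gt\Xt$ and $U=\Xc$. Up to noise, $\phi\Ye=A+(\phi\bg)U$ and $\psi\Yr=A+(\psi\bh)U$. This is a scalar wire-tap channel with a jammer, whose gains $\phi\bg$ and $\psi\bh$ are known to neither terminal.

\subsection{Converse}
Suppose $D_s=1+\gamma$ with $\gamma>0$. Pass to a subsequence of (\ref{seq}) along which $(\delta_r+\delta_e)/(nR)\to0$ for almost every channel. Call those channels \emph{good}.

We first choose two transmitter views, with row vectors $(\phi,\psi)$ and $(\phi',\psi')$, and two jammer views $(\bh,\bg)$ and $(\bh',\bg')$. We require that all four combinations are good, that $\bh,\bh'$ are linearly independent, that all the scalar gains are nonzero, and that
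\begin{equation}\label{cross}
\psi\bh=\lambda\,\phi'\bg,\qquad\text{where }\lambda=\frac{\phi\bg'}{\phi'\bg'} .
\end{equation}
To see that this is possible, draw everything except $\bh$ independently from Gaussian laws. Let $\bh$ be the minimum-norm solution of (\ref{cross}) plus a Gaussian vector of $\Nul(\psi)$. Since $\phi,\phi'$ are a.s. linearly independent, $\lambda$ has a density given the two transmitter views and $\bg$. Hence so does $\bh$. Each of the four combinations therefore has a density, and is good a.s.

Fix such views. Let $A,A',U,U'$ be the corresponding sequences, generated independently, with independent messages. For a linear combination $V$ of inputs, define
\[
\sH(V)=\lim\frac{I(V;\ob V)}{n\log P},\qquad \sH(V|W)=\lim\frac{I(V;\ob V|W)}{n\log P},
\]
along a further subsequence on which the finitely many limits used below exist. By Lemma \ref{rank}, multiplying $V$ by a nonzero constant does not change these quantities.

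For independent $V_1,V_2$, let $\Delta(V_1,V_2)=\sH(V_1+V_2)-\sH(V_2)$. This is the normalized limit of $I(V_1;\ob{V_1+V_2})$. Data processing gives $0\le\Delta(V_1,V_2)\le\sH(V_1)$. For independent $V_1,V_2,V_3$, it also gives
\[
\sH(V_1+V_3)\le\sH(V_1+V_2+V_3)\le\sH(V_2+V_3)+\Delta(V_1,V_2).
\]
The second step is the submodularity of the entropy of sums \cite{kv,madiman}. Thus
\begin{equation}\label{tri}
\Delta(V_1,V_3)\le\Delta(V_1,V_2)+\Delta(V_2,V_3).
\end{equation}

Let $a=\sH(A|W)$ and $u=\sH(U)$, and define $a',u'$ similarly. We state the next three steps for the unprimed channel. They hold for all four.

First, the coordinate of $\Yr$ complementary to $\psi\Yr$ carries at most one degree of freedom. So $I(W;\psi\Yr)$ has at least $\gamma$ degrees of freedom, and data processing gives
\begin{equation}\label{one}
\gamma\le\Delta(A,(\psi\bh)U),\qquad \gamma\le\sH(A)-a .
\end{equation}

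Second, secrecy gives $\sH(A+(\phi\bg)U)=\sH(A+(\phi\bg)U|W)\le a+u$. With (\ref{one}),
\begin{equation}\label{two}
\Delta(A,(\phi\bg)U)\le a,\qquad 0\le\Delta((\phi\bg)U,A)\le u-\gamma .
\end{equation}

Third, let $\chi$ be a unit row vector with $\chi\bh=0$. The chain rule
\[
I(\X;\Yr)=I(W;\Yr)+I(\Xt;\Yr|W)+I(\Xc;\Yr|\Xt)
\]
gives $2\ge(1+\gamma)+\sH(\chi\Ht\Xt|W)+u$.

The row vectors $\chi,\chi'$ obtained from $\bh,\bh'$ form a basis. So $A$ is a linear combination of $\chi\Ht\Xt$ and $\chi'\Ht\Xt$. Lemma \ref{rank} then gives $a\le\sH(\chi\Ht\Xt|W)+\sH(\chi'\Ht\Xt|W)$, and likewise for $a'$. Hence
\begin{equation}\label{thr}
a,\ a'\le2-2\gamma-u-u' .
\end{equation}

By (\ref{cross}), one link to the receiver can be compared with a path of three links to the eavesdropper. Using (\ref{tri})--(\ref{thr}) and $u,u'\ge\gamma$,
\begin{align*}
\gamma\le\Delta(A,(\psi\bh)U)
&\le\Delta(A,(\phi\bg')U')+\Delta(\lambda(\phi'\bg')U',\lambda A')+\Delta(\lambda A',\lambda(\phi'\bg)U)\\
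&\le a+(u'-\gamma)+a'\\
&\le4-5\gamma-2u-u'\ \le\ 4-8\gamma .
\end{align*}
Thus $\gamma\le4/9$ and $D_s\le13/9$.

\subsection{Achievability}
Choose nonzero $\be_1\in\Nul(\Gt)$ and $\be_3\in\Nul(\Ht)$, and choose $\be_2$ with $\phi\Gt\be_2=1$. These vectors a.s. form a basis. Over two channel uses, write $\Xt(i)=\sum_l x_l(i)\be_l$, and let $\bx_l=[x_l(1)\ x_l(2)]^T$. Define
\begin{align*}
\cU&=\{\bx_1\in\C^2,\ \ \bx_2=t\phi^T\text{ with }t\in\mathbb R,\ \ \bx_3=\mathbf 0\},\\
\cV_t&=\{\bx_1=\mathbf 0,\ \ \bar\phi\,\bx_2=0,\ \ \bx_3\in\C^2\},\\
\cV_c&=\{[\Xc(1)\ \Xc(2)]^T=r\bar\bg\text{ with }r\in\mathbb R\}.
\end{align*}
At time $i$, the jammer thus sends one real noise symbol $r$ times the conjugate of its gain to the eavesdropper's $i$th antenna. Each terminal uses only its own links.

By (\ref{common}), $\Gt\be_3$ spans $\Nul(\phi)$. Modulo the noise $\bx_3$, the eavesdropper's noiseless output is therefore $\bx_2+(\phi\bg)r\bar\bg$. Modulo the noise in $\bx_2$ as well, it is
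\begin{equation}
\bar\phi\big(\bx_2+(\phi\bg)r\bar\bg\big)=\|\phi\|^2t+|\phi\bg|^2r .
\end{equation}
Both coefficients are real and a.s. nonzero. So $r$ covers $t$, and (\ref{sec}) holds.

The receiver applies $\psi$ in space and $\bar\phi$ in time. Up to noise, it obtains
\begin{equation}
\|\phi\|^2t+(\psi\bh)\overline{(\phi\bg)}\,r .
\end{equation}
The second coefficient is a.s. not real, so this determines both $t$ and $r$. The receiver then removes the jamming. It recovers $\bx_1$ because $\Ht\be_3=\mathbf 0$ and $\Ht\be_1,\Ht\be_2$ are linearly independent. So (\ref{rel}) holds. Lemma \ref{code} with $d=5/2$ and $T=2$ gives $D_s\ge5/4$, which proves Theorem \ref{t3}.

\section{Discussion}
For $N_t=N_r=N_e=N$, the curve of $D_s$ against $N_c\le 2N$ in \cite{ny} has three parts, with slopes $1$, $0$ and $\frac12$. Under local knowledge it is the straight line $N_c/2$. The initial slope $1$ and the flat range thus both depend on the transmitter knowing something about the jammer's links. Either link is enough: whenever $N_e\le N_t=N_r$, Theorem \ref{t2} gives the full value of \cite{ny} as soon as the transmitter knows $\Hc$ or $\Gc$, even if the jammer knows only its own links.

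The third term of (\ref{m}) gives the cost of aligning at the eavesdropper with incomplete knowledge. A transmitter that does not know $\Gc$ sends $\alpha$ extra noise streams, and a jammer that does not know $\Gt$ sends $\beta$ extra streams. Each such stream occupies one receive dimension and lowers the value of that scheme by half a degree of freedom.

In the fading model, coarse knowledge of the missing links does not help. Suppose both views also contain a fixed function of $\Omega(i)$ with countably many values, such as a quantization that does not depend on $P$. Conditioning on an event of positive probability preserves absolute continuity. Generic subspaces therefore stay generic, and the converse is unchanged.

The two exceptions have different causes. In (E2), the proof would need Lemma \ref{ais} for a subspace that stays constant over the block, and we do not have such a bound. In (E1), Theorem \ref{t3} shows that the terminals can partly align across a gain that neither of them knows. That code rests on the fact that a Hermitian form takes real values, which is also the mechanism of the Heisenberg group example in the Kakeya problem \cite{klt}. It needs the channel to stay constant for two uses, so it says nothing about (E1) under fading.

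\section{Conclusion}
We have determined how the s.d.o.f. of \cite{ny} depends on which cross links the transmitter and the jammer know. The answer covers all sixteen patterns, for static and fading channels, when $N_t=N_r$. It also covers all other antenna numbers outside (E1) and (E2). In one static channel in (E1), the s.d.o.f. lies in $[5/4,13/9]$, so distributed knowledge can produce values that never occur under global knowledge. The exact value for that channel remains open, as do the excepted cases in general.

\section*{Appendix A\\Proof of Lemma \ref{rank}}
Let $\mathbf Y_1,\mathbf Y_2$ be the two observations, and let $\M$ be $\M_1$ stacked on $\M_2$. The mutual information is at most $\sum_i[h(\mathbf Y_2(i)|\mathbf Y_1(i))-h(\mathbf Z(i))]$.

Let $p_i$ be $P$ plus the second moment of $\|\X(i)\|$ given $\Theta^n$. Estimate $\mathbf Y_2(i)$ from $\mathbf Y_1(i)$ by the linear rule that is optimal for the input $\mathcal{CN}(\mathbf 0,p_i\bI)$. The second moment matrix of the error is at most its value for that input. So the $i$th term is at most
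\[
\log\frac{\det(\bI+p_i\M^H\M)}{\det(\bI+p_i\M_1^H\M_1)}
\le\log\frac{\det(\bI+P\M^H\M)}{\det(\bI+P\M_1^H\M_1)}+(N_t+N_c)\log\frac{p_i}{P}.
\]
The last term is nonnegative, and its sum over $i$ has mean $O(n)$ by Jensen's inequality. The other term on the right, divided by $\log P$, tends to $\operatorname{rank}\M-\operatorname{rank}\M_1=r(i)$. For $P\ge2$ this ratio is at most a constant times $1+\log(1+\|\M\|^2)$. Dominated convergence completes the proof.

\section*{Appendix B\\Proof of Lemma \ref{ais}}
We follow the method of \cite{dj}, with a truncation to allow unbounded densities. Assume $\alpha>0$, since otherwise there is nothing to prove. The letter $c$ denotes constants that depend only on the antenna numbers.

Let $\bx(i)$ be the orthonormal coordinates of $\Xt(i)$ in $\Nul(\Gt(i))^\perp$. For $l=1,2$, write $\ob{\Xt/\cS_l}=\ob{\mathbf Q_l\bx}$, where $\mathbf Q_l(i)$ is a function of $(\Omega_t(i),\cS_l(i))$ with $\alpha$ orthonormal rows. Each side of the claim involves only one of the two subspaces. So we may take them to be independent given $\Omega_t$. In this appendix, entropies are averaged over their conditioning variables as usual.

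Let $\mathbf U_l$ be the sequence $\mathbf Q_l(i)\bx(i)$ rounded to Gaussian integers, and let $C=(\Omega_t^n,\mathbf Q_1^n,A)$. The difference between $\mathbf U_l(i)$ and the noisy observation has bounded second moment. So the two expectations in the lemma equal $H(\mathbf U_1|C)$ and $H(\mathbf U_2|C,\mathbf Q_2^n)$, up to $O(n)$.

Write $\bx(i)=F_i(\mathbf U_1,C,\Lambda)$, where $\Lambda$ is independent of $(\mathbf U_1,C,\mathbf Q_2^n)$. Choose the $F_i$ so that $\mathbf Q_1(i)F_i(\bu,C,\Lambda)$ rounds to $\bu(i)$ for every integer sequence $\bu$. Since $\mathbf U_1$ is independent of $(\Lambda,\mathbf Q_2^n)$ given $C$,
\begin{equation}\label{list}
H(\mathbf U_1|C)\le H(\mathbf U_2|C,\mathbf Q_2^n)+H(\mathbf U_1|\mathbf U_2,C,\Lambda,\mathbf Q_2^n).
\end{equation}

Fix $K$. Call time $i$ \emph{bad} if $\|\mathbf U_1(i)\|>P$, or if the density of $\cS_2(i)$ given $\Omega_t(i)$ exceeds $K$ at its realized value. The expected fraction $\eta$ of bad times is at most $\eta_K+c/P$, where $\eta_K\to0$ as $K\to\infty$. At a random bad time, $\mathbf U_1(i)$ has second moment at most $cP/\eta$. Revealing the bad times and the values of $\mathbf U_1$ there thus costs entropy at most
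\[
n\big[1+\eta\alpha\log(c+cP/\eta)\big]\le n\big[\eta_K\alpha\log P+O(1)\big].
\]

Given this information, $\mathbf U_1$ belongs to a list of integer sequences $\bu'$. These agree with $\mathbf U_1$ at bad times. At all other times, $\|\bu'(i)\|\le P$ and $\mathbf Q_2(i)F_i(\bu',C,\Lambda)$ rounds to $\mathbf U_2(i)$.

Condition on $C$, $\Lambda$ and $\mathbf U_1=\bu$. The $\mathbf Q_2(i)$ are then independent. Suppose $\bu'$ is on the list and $\bu'(i)\ne\bu(i)$. Then time $i$ is not bad, $\|\bu(i)-\bu'(i)\|\le2P$, and the vector $\mathbf v=F_i(\bu,C,\Lambda)-F_i(\bu',C,\Lambda)$ satisfies
\[
\|\mathbf Q_2(i)\mathbf v\|\le c,\qquad \|\mathbf v\|\ge\|\bu(i)-\bu'(i)\|-c .
\]
For a uniform subspace, the first inequality has probability at most $c(1+\|\mathbf v\|)^{-2\alpha}$. So the event required at time $i$ has probability at most $cK\|\bu(i)-\bu'(i)\|^{-2\alpha}$. The expected size of the list is therefore at most
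\[
\Big(1+cK\sum_{\mathbf z\in\mathbb Z^{2\alpha},\ 0<\|\mathbf z\|\le2P}\|\mathbf z\|^{-2\alpha}\Big)^n\le(1+cK\log P)^n .
\]
By Jensen's inequality, the last term of (\ref{list}) is at most
\[
n\big[\eta_K\alpha\log P+\log(1+cK\log P)+O(1)\big].
\]
Taking $K=\log P$ makes this $n\,o(\log P)$. The proof for the jammer is the same, with $\beta$ in place of $\alpha$.

\end{document}
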